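# Linear Overparameterization Removes All Spurious Local Minima in Learning Unstable Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear dynamical model to a finite output trajectory is a nonconvex problem. The known guarantees on its local minima require stability and an infinite horizon, or a model large enough to interpolate the data. We prove that neither is needed. If a scalar trajectory comes from any system of order $n$, and the model has at least $c_0n$ states for an absolute constant $c_0$, then every local minimum of the squared-error loss has zero error. This holds for every horizon and every geometric time weighting, with no condition on the eigenvalues. As a consequence, gradient descent on the recurrence coefficients identifies the system from almost every initialization. The constant $c_0$ cannot be smaller than $3/2$. In contrast, the time-weighted logarithmic loss has spurious local minima at arbitrarily large model sizes.

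## 1 Introduction

A standard way to learn a dynamical system is to simulate a model from a trainable initial state and reduce its output error by gradient descent. Nar, Xue and Dai (2020) asked whether this procedure can converge at all when the system is unstable. There are three obstacles.

1. The curvature of the squared-error loss grows exponentially with the horizon, which forces a small learning rate. Nar et al. proved this and proposed a time-weighted logarithmic loss to relax the restriction.

2. The loss is nonconvex. A suitable learning rate does not help at a *spurious* local minimum, meaning one whose training error is positive.

3. An unstable system has to be fitted on a finite horizon, by a model whose eigenvalues may lie on both sides of the unit circle. The classical analysis of local minima does not cover this setting.

The first obstacle is local, and discounting the samples geometrically removes it. This work addresses the other two.

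### 1.1 Our contributions

1. We show that a model with $O(n)$ states has no spurious local minimum under the squared-error loss (Theorem 1). The bound does not depend on the horizon, growth rates, frequencies, eigenvalue separation or mode amplitudes. It yields a global convergence result for gradient descent (Corollary 1).

2. We show that a constant factor of extra states is necessary (Theorem 2).

3. We show that extra states do not remove the spurious local minima of the time-weighted logarithmic loss (Theorem 3).

These results concern the training problem. Noiseless, uniformly sampled data can also be identified algebraically, for example by Prony's method.

### 1.2 Related works

For stable systems, infinitely long data and white input, the output-error criterion has no spurious local minima once the model order is sufficient (Söderström and Stoica, 1982). Hardt, Ma and Recht (2018) proved polynomial-time convergence of a projected gradient method for a class of stable systems, and used extra states to enlarge that class. Zheng and Tang (2026) exclude spurious local minima in full-order LQG control, where the closed loop is stable.

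The finite-horizon problem is also known as least-squares realization or Hankel low-rank approximation (Usevich and Markovsky, 2014). Its stationary points have been counted algebraically (Ottaviani et al., 2014) and characterized by eigenvalue problems (De Moor, 2020; Lagauw et al., 2024). Kalra et al. (2026) describe a local basin of convexity for a related variable projection loss. Hayes et al. (2023) observed experimentally that a trainable damping helps gradient descent find frequencies. We know of no earlier result that excludes spurious local minima for arbitrary spectra with a model size independent of the horizon.

The proof builds on three known ideas:

- The residual at a stationary point has double zeros at the eigenvalues of the model (Meier and Luenberger, 1967; De Moor, 2020).
- In rational $H^2$ approximation, second-order conditions can be expressed as an operator norm bound (Baratchart et al., 1996).
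- The winding of a function is controlled by that of its derivative (Voorhoeve, 1976).

## 2 Problem Formulation

We observe the scalar outputs
$$x_t=C_*A_*^ts_*,\qquad t=0,\dots,T-1,$$
where $A_*\in\mathbb R^{n\times n}$, $C_*\in\mathbb R^{1\times n}$ and $s_*\in\mathbb R^n$ are unknown and unrestricted. For a time weight $\gamma>0$, a model with $N$ states is trained by solving
$$\underset{A\in\mathbb R^{N\times N},\ C,\ s}{\text{minimize}}\quad \sum_{t=0}^{T-1}\gamma^{2t}\,(CA^ts-x_t)^2. \tag{1}$$
For $\gamma=1$, this is the squared-error problem of Nar et al. for one trajectory, in the discrete-time form used in their experiments. If $T\ge N+n$, zero loss implies $CA^ts=x_t$ for all $t\ge0$, because the difference obeys a recurrence of order $N+n$.

The initial state can also be eliminated by least squares. For a nonzero $q\in\mathbb R^{N+1}$, define
$$V_q=\Big\{y\in\mathbb R^T:\ \sum_{j=0}^Nq_jy_{t+j}=0\ \text{ for }0\le t<T-N\Big\},\qquad \Phi(q)=\min_{y\in V_q}\|y-x\|_2^2. \tag{2}$$

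## 3 Learning with Squared-Error Loss

**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold for every system of order $n\ge1$, every $T\ge1$, every $\gamma>0$ and every $N\ge c_0n$.*

1. *Every local minimum of (1) has zero loss.*
2. *Consider a stationary point with positive loss. If $(A,s)$ is controllable or $(A,C)$ is observable, the Hessian has a negative eigenvalue. If both hold, it has at least $N/4$ negative eigenvalues.*

*Proof.* See Appendix A.

On an infinite horizon, the residual is a rational function of degree at most $N+n$, which cannot have $N$ double zeros. On a finite horizon it is a polynomial of degree $T-1$, and this count says nothing. The proof instead associates a plane curve with each stationary point. If the Hessian had few negative eigenvalues, the tangent of this curve would have to turn backward many times. A degree count shows that almost every such turn would have to be nearly optimal, and a Bernstein inequality rules this out.

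**Corollary 1.** *Assume that $A_*$ is invertible, as it is for any sampled continuous-time system. Let $N\ge2c_0n$ and $T\ge N+n$. For every sufficiently small learning rate $\delta$ and almost every initialization on the unit sphere, the iteration*
$$q\leftarrow\frac{q-\delta\nabla\Phi(q)}{\|q-\delta\nabla\Phi(q)\|_2}$$
*converges, and its limit satisfies $\sum_jq_jx_{t+j}=0$ for all $t\ge0$.*

*Proof.* See Appendix B.

In particular, every eigenvalue that appears in the data, stable or unstable, is a root of the limiting polynomial.

**Remark 1.** Fix a model that reproduces the data for all $t$, and choose $\gamma$ so that $\gamma A$ is stable. The Hessian of (1) at this model is bounded uniformly in $T$, because its terms decay geometrically. Geometric weights therefore remove the exponential restriction on the learning rate, and by Theorem 1 they create no spurious local minima.

The next theorem shows that extra states are needed on a finite horizon.

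**Theorem 2.** *Let $n\ge3$, $n\le N\le\frac32(n-1)$ and $\gamma=1$. For arbitrarily large $T$, there is an unstable system of order $n$ for which (1) has a spurious local minimum.*

*Proof.* See Appendix C.

## 4 Learning with Time-Weighted Logarithmic Loss

Let $F_\epsilon(\xi)=\operatorname{sign}(\xi)\log(1+|\xi|/\epsilon)$. For a set $\mathcal T$ of sampling instants, the loss of Nar et al. is
$$\sum_{t\in\mathcal T}\frac1{t^2}\big(F_\epsilon(CA^ts)-F_\epsilon(x_t)\big)^2. \tag{3}$$

**Theorem 3.** *Fix $\epsilon,\kappa>0$, an even $N\ge2$, and $\omega$ with $\omega/\pi$ irrational. Let $\mathcal T=\{T,\dots,2T-1\}$, and let*
$$x_t=a\,e^{\kappa t/T}\cos(\omega t),$$
*which is the output of an unstable system of order two. For every sufficiently small $a>0$, and then every sufficiently large $T$, the loss (3) has a spurious local minimum over models with $N$ states.*

*Proof.* See Appendix D.

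The logarithm generates harmonics at $3\omega,5\omega,\dots$, none of which is present in the data. Any number of model modes can lock onto them while the true mode stays unlearned.

**Remark 2.** Theorem 1 also fails for the squared error with arbitrary positive weights, even for $n=1$. For every $T>3N$, some choice of weights produces a spurious local minimum. See Appendix D.

## 5 Discussion

**Several trajectories and outputs.** If all trajectories share their sampling instants, a generic linear combination of the observed signals satisfies exactly the recurrences common to all of them. Corollary 1 applies to this combination. We do not claim Theorem 1 for the sum of the separate losses.

**Constants and rates.** We have not computed $c_0$, and the value given by the proof is large. Corollary 1 gives no convergence rate. In the coordinates $(A,C,s)$, we do not exclude divergence of the parameters, or convergence to a degenerate saddle point that is both uncontrollable and unobservable.

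**Noise and irregular sampling.** The proof uses exact data on a uniform grid. Remark 2 shows that any extension must restrict how the samples are weighted.

## 6 Conclusion

For the squared-error loss on one trajectory, the number of states that removes all spurious local minima is proportional to the order of the system, whatever its stability and whatever the horizon. Geometric time weights control the curvature and preserve this property, while the logarithmic loss does not preserve it. The best constant of proportionality remains open.

## A Proof of Theorem 1

Replacing $(A,A_*)$ by $(\gamma A,\gamma A_*)$, we take $\gamma=1$. Throughout, $O(\cdot)$ hides absolute constants, and $N/n$ is assumed to exceed a large absolute constant.

### A.1 Reduction to polynomials

Every polynomial $P$ is given a *nominal degree* $d\ge\deg P$, and nominal degrees add under multiplication. A nonzero $P$ has exactly $d$ zeros, of which $d-\deg P$ are at infinity. Put $P^\#(z)=z^d\overline{P(1/\bar z)}$. We identify $y\in\mathbb R^T$ with $\sum_ty_tz^t$, of nominal degree $T-1$.

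For a rational function $R=\sum_{t\ge0}R_tz^{-t-1}$, write $[R]=(R_0,\dots,R_{T-1})$. Then $\langle y,[R]\rangle=\operatorname{Res}(yR)$, the sum of all finite residues. For real polynomials with $Q$ monic and $\deg v<\deg Q$,
$$y=[v/Q]\iff Qy^\#=z^Tv-\tilde v\ \text{ for some }\tilde v\text{ with }\deg\tilde v<\deg Q. \tag{4}$$

The data are $x=[u_*/m]$ with $m$ monic of degree $n$. A model has output $[u/q]$ with $q$ monic of degree $N$ and $\deg u<N$. Set
$$r=[u/q]-x,\qquad \mathcal L(u,q)=\|r\|^2.$$
For $u_1,p$ of degree less than $N$, put $v=u_1q+up$. Then
$$\mathcal L(u+\varepsilon u_1,q-\varepsilon p)=\mathcal L+2\varepsilon\operatorname{Res}\frac{rv}{q^2}+\varepsilon^2\Big(\big\|[v/q^2]\big\|^2+2\operatorname{Res}\frac{rvp}{q^3}\Big)+o(\varepsilon^2). \tag{5}$$

**Proposition 1.** *Suppose $r\ne0$ and $q^2$ divides $r$. Then the Hessian of $\mathcal L$ has a negative eigenvalue. If $u$ and $q$ are coprime, it has at least $N/4$.*

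We first deduce the theorem from the proposition. If $u$ and $q$ are coprime, $v$ ranges over all polynomials of degree less than $2N$. Stationarity then gives $q^2\mid r$.

In general, write $u=du_0$ and $q=dq_0$ with $d=\gcd(u,q)$. Suppose the point is stationary and its Hessian is positive semidefinite. Replace $d$ by $d+\varepsilon e$, where $\deg e<\deg d$. The loss is constant along this line, so the direction of the line lies in the kernel of the Hessian. Along the line, the derivative of $\mathcal L$ in the direction $(u_1,-p)$ is
$$2\operatorname{Res}\frac{rv_0}{(d+\varepsilon e)q_0^2},\qquad v_0=u_1q_0+u_0p.$$
Both this expression and its $\varepsilon$-derivative vanish at $\varepsilon=0$. Hence $\operatorname{Res}(rv_0e/q^2)=0$ whenever $\deg v_0<N+\deg q_0$ and $\deg e\le\deg d$. This again gives $q^2\mid r$. By the proposition,
$$\text{every stationary point of }\mathcal L\text{ with positive semidefinite Hessian has zero loss.} \tag{6}$$

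A controllable or observable model is similar to a companion form, whose entries are affine in $(u,q)$. Part 2 of the theorem follows, and so does part 1 for controllable models.

At an uncontrollable local minimum, choose a basis in which
$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad s=\begin{pmatrix}s_1\\0\end{pmatrix},\qquad C=(C_1,\ C_2).$$
The output does not depend on $(A_{22},C_2)$, so all nearby values of this pair also give local minima. At each of them the gradient $2Cr(A)$ with respect to $s$ vanishes. Varying $C_2$ gives $r(A_{22})=0$, and then varying $A_{22}$ gives $r=0$.

It remains to prove Proposition 1.

### A.2 Identities at a stationary point

Write $r=q^2\phi$, where $\phi\ne0$ has nominal degree $T-1-2N\ge0$. Put $b=mu-qu_*$, so that $r=[b/(qm)]$. By (4), there is a polynomial $a$ with
$$D:=z^Tb-a=q\,m\,(q^\#)^2\phi^\#,\qquad D^\#=b^\#-z^Ta^\#=q^\#m^\#q^2\phi. \tag{7}$$
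Both $a$ and $b$ have nominal degree $N+n-1$. We have $b\ne0$ because $r\ne0$. We have $a\neq0$ because $q^2$ cannot divide $b^\#$.

Define the Wronskian
$$W=Tab+z(ab'-a'b)=zbD'-(Tb+zb')D,$$
of nominal degree $2(N+n-1)$. It is nonzero because $z^Tb/a$ is not constant. Reversing the first expression gives
$$W^\#=-za^\#(D^\#)'+\big(Ta^\#+z(a^\#)'\big)D^\#,$$
which is divisible by $q$. Thus $W=q^\#Y$, where $Y$ has nominal degree $N+2n-2$, and
$$Y\equiv z\,b\,q'q^\#m\,\phi^\#,\qquad Y^\#\equiv-2z\,a^\#q'q^\#m^\#\phi\pmod q. \tag{8}$$
Put $P=m^\#Y$. Since $b\equiv mu$, we obtain
$$2\phi\,a^\#P\equiv-u\,m\,\phi^\#P^\#\pmod q. \tag{9}$$

Let $E$ be the monic orthogonal polynomial of degree $T-N$ for the weight $|q|^2$ on the unit circle. All its zeros lie in the open unit disc (Szegő, 1975, Section 11.4).

**Lemma 1.** *There are polynomials $\alpha_1,\alpha_2$ of nominal degree $n-1$ and a constant $\kappa>0$ such that*
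$$m^\#q\phi=\alpha_1E+\alpha_2E^\#$$
*and, on the unit circle,*
$$|a|^2-|b|^2=\kappa|q|^2\sigma,\qquad \sigma:=|\alpha_1|^2-|\alpha_2|^2.$$

*Proof.* The weighted inner product of a polynomial $H$ with $z^j$ is the coefficient of $z^{j+N}$ in $qq^\#H$. By (7), $m^\#q\phi$ is orthogonal to $z^j$ for $n\le j<T-N$. The polynomials of degree less than $T-N+n$ with this property form a space of dimension $2n$. This space contains $z^iE$ and $z^iE^\#$ for $0\le i<n$, and these are independent because $E$ and $E^\#$ are coprime. The first identity follows.

Orthogonality also gives $qq^\#E=e_0+z^Te_1$, where $\deg e_0<N$, $\deg e_1\le N$ and $\kappa:=e_1(0)>0$. Give $e_0$ and $e_1$ nominal degree $N$. Then $qq^\#E^\#=e_1^\#+z^Te_0^\#$, and
$$e_1e_1^\#-e_0e_0^\#=qq^\#\,(e_1E^\#-e_0^\#E).$$
The last factor is a polynomial invariant under $z\mapsto1/z$, so it equals its value $\kappa$ at zero. Comparing with (7),
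$$b^\#=\alpha_1e_0+\alpha_2e_1^\#,\qquad -a^\#=\alpha_1e_1+\alpha_2e_0^\#.$$
The cross terms cancel in $|a|^2-|b|^2$, which proves the second identity. ∎

**The case $\sigma\equiv0$.** Here $\alpha_1E/(\alpha_2E^\#)$ is unimodular on the circle and has winding number at least $T-N-n+1$. It takes the value $-1$ at least that often. Hence $m^\#q\phi$ has at most $2n-2$ zeros off the circle.

Let $q_c$ be the monic factor of $q$ formed by its zeros on the circle. Then $\deg q_c\ge N-2n+2$, and $q_c^\#=\varsigma q_c$ with $\varsigma=\pm1$. Take a real polynomial $k$ of nominal degree $\deg q_c-2n-2$ with $k^\#=-\varsigma k$, and put
$$\nu=z\,mm^\#k/q_c.$$
This function is purely imaginary on the circle and vanishes at infinity.

In (5), choose $p=\nu q$ and $u_1=-u_*p/m$. Then $v/q^2=\nu b/(qm)$ and $vp/q^3=\nu^2b/(qm)$. Since $\nu r^\#$ and $\nu^2r^\#$ are polynomials, (7) gives $[v/q^2]^\#=\nu r^\#$ and $[vp/q^3]^\#=\nu^2r^\#$. The coefficient of $\varepsilon^2$ in (5) is therefore
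$$\frac1{2\pi}\int(|\nu|^2+2\nu^2)|r|^2\,d\omega=-\frac1{2\pi}\int|\nu r|^2\,d\omega,\qquad z=e^{i\omega}.$$
This is negative for $k\ne0$. The admissible $k$ form a space of dimension at least $N/2-O(n)\ge N/4$, so the proposition holds in this case.

From now on, assume $\sigma\not\equiv0$.

### A.3 Phases and defects

Let $\eta(\omega)=\operatorname{sign}\sigma(e^{i\omega})$. For a point $\zeta$ off the unit circle, define
$$\tau_\zeta(\omega)=\frac{1-|\zeta|^2}{2|e^{i\omega}-\zeta|^2},\qquad \tau_\infty=-\frac12,\qquad \operatorname{def}(\zeta)=\frac1\pi\int(\eta\tau_\zeta)_-\,d\omega,$$
where $(y)_-=\max(-y,0)$. Note that $\int|\tau_\zeta|=\pi$ and $\operatorname{def}(1/\bar\zeta)=1-\operatorname{def}(\zeta)$. For $\zeta$ on the circle, put $\tau_\zeta=0$ and $\operatorname{def}(\zeta)=1$.

For a polynomial $H$ of nominal degree $d$, let $\tau_H$, $\varrho_H$, $\beta_H$ and $\operatorname{def}(H)$ be the sums over its zeros of $\tau_\zeta$, $|\tau_\zeta|$, $(\eta\tau_\zeta)_-$ and $\operatorname{def}(\zeta)$, respectively. Then $\tau_{H^\#}=-\tau_H$, and away from the zeros of $H$,
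$$\frac{d}{d\omega}\arg H=\frac d2+\tau_H.$$
Also,
$$d-2\operatorname{def}(H)\le\frac1\pi\int\eta\tau_H\le d-\operatorname{def}(H). \tag{10}$$

The zeros of $\sigma$ divide the circle into $O(n)$ arcs. On each arc, one of the two terms of $\alpha_1E+\alpha_2E^\#$ has the larger modulus, and the phase of the sum stays within $\pi/2$ of the phase of that term. Since $\int\tau_E=\pi(T-N)$, we get $\int\eta\tau_{m^\#q\phi}\ge\pi(T-N)-O(n)$. By (10),
$$\operatorname{def}(q)+\operatorname{def}(\phi)=O(n). \tag{11}$$

Let $k_a$ be the number of zeros of $a$ in $|z|>1$, including infinity. Let $k_b$ be the number of zeros of $b$ in $|z|<1$. The central estimate is the following.

**Lemma 2.** $\ \Delta:=\operatorname{def}(Y)+k_a+k_b\le N/20.$

Its proof uses a fact about plane curves, which we establish first.

### A.4 Backward turns of a rational curve

Let $f$ be a smooth complex function of a real variable, with $f$ and $f'$ nonzero. Choose continuous phases $\theta=\arg f'$ and $\psi=\arg(f'/f)$. Then
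$$(\arg f)'=|f'/f|\sin\psi,\qquad(\log|f|)'=|f'/f|\cos\psi,\qquad(|f|\sin\psi)'=|f|\cos\psi\cdot\theta'. \tag{12}$$

Call a compact interval $I$ a *turn* if, for some branch, $\psi$ runs from $\pi/2$ to $-3\pi/2$ on $I$ and lies strictly between these values in the interior. A turn contains an interval $J$ on which $\psi$ runs from $0$ to $-\pi$ within $[-\pi,0]$. On $J$ we have $(\arg f)'\le0$, so $\int_J\theta'\le-\pi$. Consequently, if $\theta'\ge\mu-\beta$ with $\mu,\beta\ge0$, then
$$\int_J\beta\ge\pi+\int_J\mu. \tag{13}$$

**Lemma 3.** *For every $M\ge1$ there is $\varepsilon\in(0,0.1)$, independent of $T$, with the following property. Let $f(\xi)$ be a rational function of $e^{i\xi/T}$. Let $I$ be a turn on which $|f|$ is largest at $0\in I$, and let $\mu,\beta\ge0$ be integrable on $I$. Then the following conditions cannot all hold.*

*(a) On $I$, $\ \theta'\ge\mu-\beta$ and $\psi'\ge-\frac12-\beta$. Also $\int_I\beta\le\pi+\varepsilon$.*

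*(b) The poles $\xi_k$ of $f$ satisfy $\sum_k|\operatorname{Im}\xi_k|/|\xi-\xi_k|^2\le3\mu(\xi)$ on $I$.*

*(c) Every subinterval $S\subset I$ of length at least $M$ has $\int_S\mu\ge1$.*

*(d) For every $\rho\ge1$, $f$ has at most $M\rho$ zeros and poles in $|\xi|\le\rho$.*

*Proof.* Assume all four conditions, and normalize $|f(0)|=1$. Below, $K$ denotes constants that depend only on $M$.

*Step 1: $|f|$ has a tall peak that carries little $\mu$-mass.* Write $I=[t_1,t_4]$ and $J=[t_2,t_3]$. By (13), $\int_J\mu\le\varepsilon$ and $\int_{I\setminus J}\beta\le\varepsilon$.

While $\psi\in[-\pi,0]$, we have $\psi'\ge\theta'\ge-\beta$. Hence $-\varepsilon\le\psi\le\pi/2$ on $[t_1,t_2]$, and $|f|$ increases there. Integrating the last identity in (12) gives
$$|f(\xi)|\sin\psi(\xi)+\int_\xi^{t_2}|f|\cos\psi\cdot\mu\le\varepsilon,\qquad t_1\le\xi\le t_2. \tag{14}$$
By (a), $t_2\ge t_1+1$ and $\psi\ge\pi/4$ on $[t_1,t_1+1]$. So $|f|\le2\varepsilon$ on that interval. At points of $[t_1,t_2]$ where $|f|\ge\sqrt\varepsilon$, inequality (14) gives $\cos\psi\ge1/2$. By (14) at $\xi=t_1$, these points have $\mu$-mass at most $2\sqrt\varepsilon$.

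The same statements hold on $[t_3,t_4]$, by applying the argument to $\overline{f(-\xi)}$. In particular, $0\in J$.

Extend $J$ on both sides for as long as $|f|>\sqrt\varepsilon$, and call the result $S=[c_1,c_2]$. Then
$$\int_S\mu\le5\sqrt\varepsilon,\qquad |f|^2\le\varepsilon\ \text{ on }[c_1-1,c_1]\cup[c_2,c_2+1]\subset I. \tag{15}$$
For small $\varepsilon$, condition (c) gives $|S|\le M$.

*Step 2: the peak is caused by nearby poles.* The meromorphic function $Q(\xi)=f(\xi)\overline{f(\bar\xi)}$ equals $|f|^2$ on the real line. Let $Z$ be the multiset of its zeros and poles in $|\xi|\le2M+4$. By (d), it has at most $K$ elements.

On the disc $|\xi|\le M+2$, write
$$Q=e^U\prod_{\zeta\in Z}(\xi-\zeta)^{\pm1},$$
where $U$ is analytic, and real on the real line. The partial fraction expansion of $\sin^{-2}$ shows that $U''$ is the sum of $\mp(\xi-\zeta)^{-2}$ over the remaining zeros and poles. By (d), $|U''|\le K$. Thus $U$ is within $K$ of an affine function with real coefficients.

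Since $|Z|\le K$, we can choose the following three objects at distance at least $1/K$ from $Z$:

- a point of $[c_1-1,c_1-\frac12]$;
- a point of $[c_2+\frac12,c_2+1]$;
- an annulus of width $1/K$ around a circle $|\xi|=\rho$, contained in $\frac14\le|\xi|\le\frac12$.

At the two points, (15) gives $U\le\log\varepsilon+K$. The real part of every point of the annulus lies between these two points. Therefore $|Q|\le K\varepsilon$ on the annulus.

Let $\Pi$ be the sum of the principal parts of $Q$ in $|\xi|<\rho$. Cauchy's formula on the outer boundary of the annulus gives $|Q-\Pi|\le K\varepsilon$ for $|\xi|\le\rho$. The maximum principle then gives $|\Pi|\le K\varepsilon$ for $|\xi|\ge\rho$. For small $\varepsilon$, it follows that
$$\sup_{\mathbb R}|\Pi|\le2,\qquad|\Pi(0)|\ge1-K\varepsilon,\qquad|\Pi(c_2)|\le K\varepsilon.$$

*Step 3: contradiction.* We use the Bernstein inequality of Borwein and Erdélyi (1996). A rational function $\Pi$ that is bounded on $\mathbb R$, with poles $\zeta$ listed with multiplicity, satisfies
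$$|\Pi'(\xi)|\le\sup_{\mathbb R}|\Pi|\cdot\sum_\zeta\frac{2|\operatorname{Im}\zeta|}{|\xi-\zeta|^2},\qquad\xi\in\mathbb R.$$
The poles of our $\Pi$ are among the $\xi_k$ and their conjugates, so (b) gives $|\Pi'|\le24\mu$ on $I$. Integrating from $0$ to $c_2$ gives $1-K\varepsilon\le120\sqrt\varepsilon$. This is false for small $\varepsilon$. ∎

### A.5 Proof of Lemma 2

**The curve.** Cut the circle at $1$ and at the zeros of $\sigma$ and of $q\phi m$. By (11), this leaves $O(n)$ arcs. Parametrize each arc by $\eta\omega$, and put
$$\begin{array}{llll}
f=z^Tb/D,& h=-\tau_b,&\tilde h=\tau_a&\quad\text{where }\eta=1,\\
f=a/D,& h=\tau_a,&\tilde h=-\tau_b&\quad\text{where }\eta=-1.
\end{array}$$
In both cases $df/dz=-z^{T-1}W/D^2$. Since $\tau_D=\tau_m-\tau_q-\tau_\phi$ and $\tau_W=\tau_Y-\tau_q$, the derivatives with respect to $\eta\omega$ are
$$\theta'=\eta(\tau_Y+\tau_q+2\tau_\phi-2\tau_m),\qquad \psi'=-\frac T2+\eta(\tau_Y+\tau_\phi-\tau_m)+h. \tag{16}$$

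By Lemma 1, $|a|>|b|$ where $\eta=1$, and $|a|<|b|$ where $\eta=-1$. The phase of $D$ stays within $\pi/2$ of the phase of its larger term. Hence, for every interval $S$ inside an arc,
$$\Big|\int_S\Big(\tilde h+\eta(\tau_q+\tau_\phi-\tau_m)-\frac T2\Big)\Big|\le\pi. \tag{17}$$

Zeros of $Y$, or of the smaller of $a$ and $b$, may lie on an arc. To avoid them, delete tiny neighborhoods of the cut points. Then move each arc radially by a much smaller amount, inward if $\eta=1$ and outward if $\eta=-1$. A zero that lay on the arc now contributes a kernel with $\eta\tau_\zeta<0$ and mass arbitrarily close to $\pi$. All other kernels change by a uniformly small amount. We work on these displaced arcs. The errors are absorbed by the $O(n)$ terms and by the constant $1$ in the definition of $\beta$ below.

**Counting turns.** Let $k_0$ be the number of zeros of $Y$ at cut points, and put $\Delta'=\Delta-k_0$. By (17), $\int\tilde h\ge\pi N-O(n)$. Also,
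$$\int(h+\tilde h)=\int(\tau_a-\tau_b)\le2\pi(N-k_a-k_b)+O(n).$$
We therefore have the three bounds
$$\begin{aligned}
\int h&\le\pi N-2\pi(k_a+k_b)+O(n),\\
\int\eta\tau_Y&\le\pi(N-k_0)-2\pi(\operatorname{def}(Y)-k_0)+O(n),\\
\int\eta\tau_\phi&\le\pi(T-2N).
\end{aligned}$$
When these are substituted in (16), the terms in $T$ and $N$ cancel:
$$\int\psi'\le-2\pi\Delta'-\pi k_0+O(n).$$
So the arcs contain at least $\Delta'+k_0/2-O(n)$ turns with disjoint interiors.

Define
$$\mu=\varrho_D/3,\qquad\beta=1+\beta_Y+h_-+4\beta_{q\phi}+3\varrho_m.$$
Since $\varrho_D=3\varrho_q+\varrho_\phi+\varrho_m$, equations (11) and (16) give
$$\theta'\ge\mu-\beta,\qquad\psi'\ge-\frac T2-\beta,\qquad\int\beta\le\pi\Delta'+O(n). \tag{18}$$

By (13), each turn has $\beta$-mass at least $\pi$. The excesses over $\pi$ therefore add up to $O(n)$. For any $\varepsilon\in(0,0.1)$, all but $O(n/\varepsilon)$ of the turns have mass at most $\pi+\varepsilon$. Call these turns *tight*. By (18), a tight turn has length at least $1/T$.

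**Selecting a typical turn.** Let $\mathfrak m$ be the measure on the original circle with density $\varrho_{abqm}+\beta_\phi$. Add unit masses at the cut points and at the zeros of $abq\phi m$ on the circle, with multiplicity. The total mass is $O(N)$. By (17), every interval $S$ satisfies
$$\Big|\int_S\varrho_\phi-\frac{T|S|}2\Big|\le\pi+4\,\mathfrak m(S). \tag{19}$$

In each tight turn $I$, choose a point $\omega_I$ at which $|f|$ is largest. Call $I$ *typical* if
$$\mathfrak m(I)\le M_0\qquad\text{and}\qquad\mathfrak m\big([\omega_I-\rho/T,\ \omega_I+\rho/T]\big)\le M_0\rho\ \text{ for }1\le\rho\le\pi T.$$
The first condition fails for $O(N/M_0)$ turns, since their interiors are disjoint.

For the second condition, Vitali's covering lemma gives disjoint violating intervals whose triples cover all violating points $\omega_I$. A triple with parameter $\rho$ contains at most $8\rho$ such points, and these parameters sum to $O(N/M_0)$. We can thus fix an absolute constant $M_0$ for which at most $N/100$ tight turns are not typical.

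Consider a typical tight turn in the variable $\xi=\eta T(\omega-\omega_I)$, with $\mu$ and $\beta$ divided by $T$. It satisfies the conditions of Lemma 3 with an absolute constant $M$:

- Condition (a) is (18) together with tightness.
- For (b), the poles of $f$ come from zeros of $D$. For $\zeta\ne0,\infty$, the kernel $|\tau_\zeta|/T$ is the sum of $|\operatorname{Im}\xi_k|/|\xi-\xi_k|^2$ over the preimages $\xi_k$ of $\zeta$.
- Condition (c) follows from (19) and $\mathfrak m(I)\le M_0$.
- For (d), a nonreal point of the disc $|\xi|\le\rho$ has kernel mass at least $\pi/2$ on $[-\rho,\rho]$, and real points are counted by the atoms of $\mathfrak m$. Typicality and (19) bound the total by $O(M_0\rho)$. Periodicity extends the bound to $\rho>\pi T$.

Take $\varepsilon$ from Lemma 3 for this $M$. Then no tight turn is typical, and so
$$\frac\Delta2-O(n)\le\Delta'+\frac{k_0}2-O(n)\le\frac N{100}+O(n/\varepsilon).$$
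For $N/n$ large enough, this gives $\Delta\le N/20$. ∎

### A.6 The Hessian

Assume that $u$ and $q$ are coprime. Let $\mathcal A=\mathbb R[z]/(q)$, and define the functional $\mathcal R(H)=\operatorname{Res}(H/q)$ on it. Minimizing the coefficient of $\varepsilon^2$ in (5) over the class of $v$ modulo $q$ gives $G(v,v)+B(v,v)$, where
$$G(v,v)=\operatorname{dist}\big([v/q^2],V_q\big)^2,\qquad B(v,v')=2\mathcal R(\phi vv'/u).$$
The form $G$ is positive definite because $T\ge2N$. Let $\mathsf B$ be the symmetric operator that represents $B$ in the inner product $G$. We must show that $\mathsf B$ has at least $N/4$ eigenvalues below $-1$.

**Lemma 4.** *At least $N-2\Delta-O(n)$ eigenvalues of $\mathsf B$ have modulus greater than one.*

*Proof.* Extend $G$ to a Hermitian form and $B$ to a complex bilinear form.

For real $g$ of nominal degree $N-n$, put $y=-q\phi^\#mg^\#$. By (7), $q^2y^\#=z^Ta^\#g-b^\#g$, so $y=[a^\#g/q^2]$ by (4). Moreover, $y\perp V_q$ because $q$ divides $y$. Extending to complex $g$, we obtain
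$$G(v,a^\#g)=-\mathcal R(\phi^\#mg^\#v),\qquad\|g\|_*^2:=G(a^\#g,a^\#g)=\frac1{2\pi}\int|q\phi mg|^2\,d\omega. \tag{20}$$

Suppose that $g_1,g_2$ have nominal degree $N-n$ and that, for some $\chi$ and some $|\varsigma|=1$,
$$g_1\equiv P\chi,\qquad g_2\equiv\varsigma P^\#\chi\pmod q.$$
Then (9) and (20) give $B(a^\#g_1,a^\#g_2^\#)=\bar\varsigma\|g_2\|_*^2$. Since $\|g_2^\#\|_*=\|g_2\|_*$,
$$\|\mathsf B(a^\#g_1)\|_G\ge\|g_2\|_*. \tag{21}$$
We now construct a large space of such pairs with $\|g_2\|_*>\|g_1\|_*$.

The phase of $P/P^\#$ has derivative $2\tau_P$. Averaging over $\varsigma$, we find a value for which $P/P^\#=\varsigma$ at distinct points $z_1,\dots,z_k$ of the circle, with $\sigma\tau_P>0$ at each of them and
$$k\ge\frac1\pi\int\eta\tau_P\ge N-2\Delta-O(n).$$
The second inequality is (10). By avoiding finitely many values of $\varsigma$, we may assume that $Pq\phi m$ does not vanish at any $z_i$, and that
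$$\Gamma=\frac{P+\varsigma P^\#}{P-\varsigma P^\#}$$
is bounded at infinity. The function $\Gamma$ is purely imaginary on the circle. It has a simple pole at $z_i$ with residue $z_i/\tau_P(z_i)$.

Let $\chi=\tilde g/\prod_i(z-z_i)$ with $\deg\tilde g<k$. Let $g=(P-\varsigma P^\#)\chi$, which is a polynomial. Let $g_1$ be the remainder of $P\chi$ modulo $q$, and put $g_2=g_1-g$. Impose the $O(n)$ linear conditions
$$\deg g\le N-n,\qquad\deg g_1\le N-n,\qquad z^n\mid g.$$

The function $(g_1+g_2-\Gamma g)/q$ vanishes at infinity and has poles only at the $z_i$. Therefore
$$g_1+g_2=\Gamma g-q\sum_i\frac{g(z_i)}{q(z_i)\tau_P(z_i)}\cdot\frac{z_i}{z-z_i}. \tag{22}$$

On the circle, (7) gives
$$H:=|q\phi m|^2q\bar g=z^{1-T}(b^\#-z^Ta^\#)\,m\phi^\#g^\#.$$
The part containing $a^\#$ has only positive powers of $z$. The part containing $b^\#$ has only negative powers, because $\deg g^\#\le N-2n$. The principal value mean of $z^jz_i/(z-z_i)$ over the circle is $z_i^j/2$ for $j>0$ and $-z_i^j/2$ for $j\le0$. Hence the principal value mean of $Hz_i/(z-z_i)$ is
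$$-\frac12\Big(\frac{b^\#+z^Ta^\#}{b^\#-z^Ta^\#}\,H\Big)(z_i).$$

Multiply (22) by $|q\phi m|^2\bar g$, take real parts, and average over the circle. The term containing $\Gamma$ drops out. Using Lemma 1 and $|D|=|q|^2|q\phi m|$, we obtain
$$\|g_2\|_*^2-\|g_1\|_*^2=\frac\kappa2\sum_i\frac{\sigma(z_i)}{\tau_P(z_i)}\cdot\frac{|g(z_i)|^2}{|q(z_i)|^2}.$$

Each $g(z_i)$ is a nonzero multiple of $\tilde g(z_i)$, so the right side is positive unless $\tilde g=0$. By (21), the map $\tilde g\mapsto a^\#g_1\bmod q$ is injective, and $\|\mathsf Bv\|_G>\|v\|_G$ for every nonzero $v$ in its image. The image has dimension at least $k-O(n)$. ∎

**Lemma 5.** *At most $N/2+\Delta+O(n)$ eigenvalues of $\mathsf B$ are positive.*

*Proof.* Let $N_r$ be the number of real zeros of $q$. The factor of the algebra $\mathcal A$ that belongs to the nonreal zeros contains a square root of $-1$. Multiplication by this element reverses the sign of $B$ on that factor. Thus $B$ has at most $(N+N_r)/2$ positive squares, and it suffices to show that $N_r\le2\Delta+O(n)$.

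Let
$$\Omega=\{\lambda\in\mathbb R\setminus\{0,\pm1\}:\operatorname{def}(\lambda)<1/2\}.$$
On either side of the circle, $\operatorname{def}$ is the harmonic measure of a union of $O(n)$ arcs. Its derivative along the real line is a rational function of degree $O(n)$. Hence $\Omega$ has $O(n)$ components.

By (11), all but $O(n)$ zeros of $q$ have defect below $1/2$. Each zero of $Y^\#$ with defect below $1/2$ contributes more than $1/2$ to $\operatorname{def}(Y)$. By (8), a $j$-fold zero of $q$ is a zero of $Y^\#$ of multiplicity at least $j-1$.

Now take two consecutive distinct zeros of $q$ in one component of $\Omega$. At both of them, $z^Ta^\#=b^\#$. There are two cases.

- One of $a^\#,b^\#$ has no zero on the closed interval between them. Rolle's theorem, applied to $z^Ta^\#/b^\#$ or its reciprocal, gives a zero of $W^\#$ in the open interval. This is a zero of $Y^\#$.
- Both have a zero on the closed interval. Then the reflection of one of these zeros is counted in $k_a+k_b$, and it is charged by at most two such intervals.

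Adding up gives $N_r\le2\operatorname{def}(Y)+2(k_a+k_b)+O(n)$. ∎

By Lemmas 2, 4 and 5, the number of eigenvalues of $\mathsf B$ below $-1$ is at least
$$N/2-3\Delta-O(n)\ge N/4.$$
This proves Proposition 1 for coprime $u$ and $q$.

Finally, let $d=\gcd(u,q)$ be arbitrary. It divides $b$ and $D$, and hence $a$. Each of its zeros off the circle is counted in $k_a+k_b$, and by (11) it has $O(n)$ zeros on the circle. Lemma 2, which did not use coprimality, gives $\deg d\le N/10$.

The pair $(u/d,q/d)$ is coprime, has the same residual, and has order at least $0.9N$. It therefore has a direction of negative curvature. Multiplying this direction by $d$ gives one at $(u,q)$. This completes the proofs of Proposition 1 and Theorem 1. ∎

## B Proof of Corollary 1

The space $V_q^\perp$ is the range of multiplication by $q$, which is injective for $q\ne0$. So $\Phi$ is real analytic away from zero. It is also invariant under scaling of $q$.

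Let $q$ be a stationary point of $\Phi$ with positive semidefinite Hessian, and let $j$ be the number of zeros of $q$ at infinity. Reversing time exchanges zeros at $0$ and $\infty$. Since $A_*$ is invertible, the reversed data again come from a system of order $n$. We may therefore assume $j\le N/2$.

For polynomials of degree $N-j$, the last $j$ coordinates in (2) are unconstrained. On monic polynomials of that degree, $\Phi$ thus equals $\min_u\mathcal L(u,\cdot)$ for horizon $T-j$ and order $N-j\ge c_0n$. We have $\mathcal L\ge\Phi$, with equality at $q$ and its optimal $u$. So this pair is a stationary point of $\mathcal L$ with positive semidefinite Hessian, and (6) gives $\Phi(q)=0$. Hence every stationary point with $\Phi>0$ has a negative Hessian eigenvalue.

The sphere is compact. For small $\delta$, the update is a diffeomorphism of the sphere, and it decreases $\Phi$ by at least $\frac\delta2\|\nabla\Phi\|^2$ with a step of length at most $\delta\|\nabla\Phi\|$. We apply two known results.

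- For an analytic function, a bounded sequence with these descent properties converges (Absil et al., 2005). Here the limit is stationary, because $\sum\|\nabla\Phi\|^2<\infty$.
- For a $C^1$ map with invertible derivative, the initial points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

At a stationary point, the derivative of the update is $I-\delta\nabla^2\Phi$. So for almost every initialization the limit satisfies $\Phi(q)=0$. The sequence $\sum_jq_jx_{t+j}$ then obeys a recurrence of order $n$ and vanishes for its first $T-N\ge n$ terms. It therefore vanishes identically. ∎

## C Proof of Theorem 2

Put $l=n-1$ and $k=N-l$, so that $1\le k\le(n-1)/2$. Let $x_t=3^j$ when $t=k-1+jn$ for some $j\ge0$, and let $x_t=0$ otherwise. The minimal polynomial of this sequence is $m=z^n-3$. Choose $T=k-1+Jn+l$ with any $J\ge2$.

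Consider outputs of the form
$$[u_1/q_1]+[u_2/q_2]^\#,$$
where $q_1$ and $q_2$ are monic of degrees $k$ and $l$. The second term runs backward in time. Take the point
$$(u_1,q_1)=(1,z^k),\qquad(u_2,q_2)=(3^J,z^l).$$
It fits the first and last nonzero samples, and the residual consists of the others.

As in (5), let $v_1,v_2$ describe the first variations of the two terms. These variations occupy the first $2k$ and the last $2l$ coordinates. The two sets of coordinates are disjoint, and the residual vanishes on both. So the point is stationary and its Hessian is block diagonal.

The first nonzero residual has index $k-1+n\ge3k$. The first block of the quadratic term in (5) is therefore $\|v_1\|^2$.

In reversed time, the only nonzero residual with index below $3l$ is $-3^{J-1}$, at index $2l$. Since $p=3^{-J}(v_2\bmod z^l)$, the Cauchy–Schwarz inequality shows that the second block is at least $(1-\frac23)\|v_2\|^2$. The point is thus a nondegenerate local minimum with positive loss.

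By the implicit function theorem, this minimum persists when $x$ is perturbed among outputs of order $n$. The first variations of $x$ fill $V_{m^2}$. Because $m(0)\ne0$, they take arbitrary values on the last $2l\le2n$ coordinates. Since the Hessian is block diagonal, the derivative of $(u_2,q_2)$ with respect to $x$ is onto. We can therefore make $q_2(0)\ne0$ by an arbitrarily small perturbation, which keeps the system unstable.

The second term is now an ordinary output of order $l$ with large eigenvalues, while the first term has small eigenvalues. Take their block diagonal realization. Every nearby model splits into two nearby blocks, so its output has the form above with nearby parameters. This realization is a spurious local minimum of (1). ∎

## D Proof of Theorem 3

By scaling, take $\epsilon=1$ and write $F=F_1$. Then $F(\xi)=\xi-\frac12\xi|\xi|+O(|\xi|^3)$. We also use the Fourier series
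$$\cos\vartheta\,|\cos\vartheta|=\sum_{j\text{ odd}}g_j\cos j\vartheta,\qquad|g_j|=\frac8{\pi j|j^2-4|}\ne0.$$

Let $j$ range over $3,5,\dots,N+1$. For complex $c_j$ and $\nu_j$, put
$$y(\tau,\vartheta)=\sum_j\operatorname{Re}\big(c_je^{\nu_j\tau}e^{ij\vartheta}\big),\qquad\hat x_t=a^2\,y(t/T,\omega t).$$
For bounded $(c,\nu)$ and large $T$, this is the output of a model with $N$ distinct nonreal eigenvalues. All nearby models have outputs of the same form with nearby $(c,\nu)$. It suffices to find a local minimum in these parameters.

By equidistribution, as $T\to\infty$, the loss (3) multiplied by $T$ converges uniformly on compact sets to
$$H_a(c,\nu)=\int_1^2\frac1{2\pi\tau^2}\int_0^{2\pi}\big(F(a^2y)-F(ae^{\kappa\tau}\cos\vartheta)\big)^2\,d\vartheta\,d\tau.$$
Expand $F$, and use that $y$ is orthogonal to $\cos\vartheta$. Uniformly on compact sets,
$$H_a(c,\nu)=h(a)+\frac{a^4}2\sum_j\int_1^2\Big|c_je^{\nu_j\tau}+\frac{g_j}2e^{2\kappa\tau}\Big|^2\frac{d\tau}{\tau^2}+o(a^4),$$
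where $h(a)$ does not depend on $(c,\nu)$, and $h(a)/a^2$ has a positive limit as $a\to0$.

Since $g_j\ne0$, the sum vanishes only at $c_j=-g_j/2$, $\nu_j=2\kappa$. Fix a closed ball around this point. For small $a$, the function $H_a$ is positive on the ball, and smaller at the center than anywhere on the boundary. The same then holds for the loss when $T$ is large. The minimizer of the loss over the ball is an interior point with positive loss, and hence a spurious local minimum. ∎

**Proof of Remark 2.** Let $x_t=(-2)^t$. Choose coprime $u$ and $q$ such that all zeros of $q$ are positive and all entries of $[u/q]$ have modulus less than one. The residuals $r_t$ then alternate in sign. So do the coefficients of $q^3(z-1)^{T-1-3N}$, none of which is zero. Hence there are weights $w_t>0$ with
$$\sum_tw_tr_tz^t=\pm q^3(z-1)^{T-1-3N}.$$
Both residues in the weighted version of (5) vanish. The point is therefore stationary, with positive definite Hessian and positive loss. ∎
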